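# How Fast Must One Nuisance Estimator Converge for Double Robust Inference?

Claude

*Autonomous unpublished manuscript*

## Abstract

Double robust inference for the treatment specific mean is commonly associated with the requirement that either the propensity score or the outcome regression be estimated at rate $o(n^{-1/4})$. We show that this rate alone is not enough, and we determine what is. We consider a binary outcome, nuisance parameters bounded away from zero and one, and two learning algorithms. At every sample size $m$, and under every covariate distribution, one algorithm has root mean squared error at most $r_m$ and the other at most $s_m\ge r_m$. We need not know which is which, and $s_m=1$ is allowed. Under monotonicity conditions on these rates, the minimax absolute error for the least favorable pair of algorithms is of order

$$
n^{-1/2}+\inf_{M\ge n}\Big\{s_nr_M+\sum_{m=n}^{M}\frac{r_m^2}{\sqrt{mn}}\Big\}.
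$$

When nothing is assumed of the second algorithm, the threshold for root-$n$ estimation is therefore $r_n=n^{-1/4}(\log n)^{-1/2}$. For some algorithms with $r_n=o(n^{-1/4})$, every estimator fails to be root-$n$ consistent at some fixed distribution, even if the covariate distribution is known. If the error bounds hold only under the true covariate distribution, and $N\ge n$ additional covariates are observed, the minimax rate acquires the extra term $s_nr_N$. The upper bounds are attained by a sequentially targeted estimator, which is not computationally practical.

## 1 Introduction

Let $O_1,\ldots,O_n$ be independent copies of $O=(W,A,Y)\sim P_0$, where $W$ holds the baseline covariates and the treatment $A$ and outcome $Y$ are binary. Write $g_0(W)=P_0(A=1\mid W)$ and $\bar Q_0(W)=E_0(Y\mid A=1,W)$. The estimand is $\psi_0=E_0\bar Q_0(W)$. With

$$
\phi(O;x,y)=y+\frac{A}{x}(Y-y),
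$$

its efficient influence curve is $D^*(P_0)=\phi(O;g_0(W),\bar Q_0(W))-\psi_0$. We write $Pf=\int f\,dP$, and $P_n$ is the empirical distribution.

An estimator that solves the efficient influence curve equation at fits $g_n,\bar Q_n$ has the remainder

$$
P_0\,\frac{(g_n-g_0)(\bar Q_n-\bar Q_0)}{g_n}.
$$

If one fit is inconsistent, the remainder is of first order in the error of the other. Van der Laan (2012) proposed to remove this first order term by an additional targeting of the fits. He proved asymptotic linearity under Donsker conditions and the assumption that certain second order terms are $o_P(n^{-1/2})$, and he interpreted the latter as a rate requirement of $o(n^{-1/4})$. The method was developed by Benkeser et al. (2017), Dukes et al. (2021), Bonvini et al. (2024) and L. van der Laan et al. (2024). In all of this work the rate is accompanied by conditions on regressions whose covariates are the fitted and the true nuisance parameters. The strongest improvement one could hope for would drop those conditions, keep only the rate $r_n$ of the better fit, and deliver a remainder of order $r_n^2$.

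We prove that no estimator can do this in general, and we find the remainder that can be achieved. It depends on the errors of the learning algorithm at sample sizes *larger* than $n$. Consider rates that hold under every covariate distribution, with no assumption on the other nuisance parameter. For the least favorable algorithm, the minimax error is of order $r_n^2\log n$ when $r_n=n^{-1/4}(\log n)^{-\xi}$ and $0\le\xi\le 1/2$. It is of order $n^{-\alpha/(1-2\alpha)}$ when $r_n=n^{-\alpha}$ and $0<\alpha<1/4$, which is polynomially larger than $r_n^2$. If the rate holds only under the true covariate distribution and there are no additional data, even $r_n=n^{-0.49}$ does not guarantee that a root-$n$ consistent estimator exists.

Section 2 defines the models, states the lower bound and compares it with earlier ones. Section 3 constructs an estimator that attains it. Section 4 derives the resulting rate conditions, and Section 5 is a discussion. All proofs are in the Appendix.

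## 2 A lower bound when only the convergence rates of the nuisance estimators are known

We take $W\in[0,1]$. Since no smoothness is involved, this covers any Euclidean covariate by a measurable coding. We assume throughout that $g_0$ and $\bar Q_0$ take values in $\mathcal I=[\delta,1-\delta]$ for a known $\delta\in(0,1/4]$.

A *learner* $L$ is a measurable rule that, for each $m\geq 1$, maps $m$ covariates with binary labels to a function $L_m:[0,1]\to\mathcal I$. It has *rate $r$ for $f$ under $\nu$* if

$$
E\int (L_m-f)^2\,d\nu\le r_m^2\qquad\text{for all }m\ge1,
$$

when the training pairs are independent, the covariates have law $\nu$, and the labels have conditional mean $f$.

Fix sequences $0<r_m\le s_m\le1$ such that, for some $\gamma\in(0,1/4]$,

$$
\begin{aligned}
&m^{\gamma}r_m\ \text{ and }\ s_m\ \text{ are nonincreasing},\\
&m^{1/2-\gamma}r_m\ \text{ and }\ m^{1/2-\gamma}s_m\ \text{ are nondecreasing}.
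\end{aligned}\tag{1}
$$

Given a learner $L^g$ for $g_0$ and a learner $L^Q$ for $\bar Q_0$, let $\mathcal M$ be the set of $P_0$ for which one of the two has rate $r$ and the other has rate $s$. The choice $s\equiv1$ imposes nothing on the second learner. We distinguish two settings.

**Setting 1.** The rates hold under every $\nu$. The covariate distribution $P_{W,0}$ is unrestricted, and the data are $O_1,\ldots,O_n$. We put $N=\infty$.

**Setting 2.** The rates are required only under $\nu=P_{W,0}$. The data also include $N$ further independent draws from $P_{W,0}$, where $n\le N=N_n<\infty$.

In both settings an estimator may be randomized and may use the learners in any way. Define

$$
\Gamma_{n,N}=\inf_{n\le M\le N}\Big\{s_nr_M+\sum_{m=n}^{M}\frac{r_m^2}{\sqrt{mn}}\Big\},
$$

where $M$ ranges over integers.

**Theorem 1.** *Assume (1), and consider either setting.*

**Worst case error:** *There is a constant $c_1>0$, depending only on $\gamma$, such that for all sufficiently large $n$ some pair of learners satisfies*

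$$
\inf_{T_n}\ \sup_{P_0\in\mathcal M}E_0|T_n-\psi_0|\ge c_1\,(n^{-1/2}+\Gamma_{n,N}).
$$

**Error at a fixed distribution:** *Let $\mathcal N$ be an infinite set of sample sizes, and let $\epsilon_n\to0$ along $\mathcal N$. There is one pair of learners such that, for every sequence of estimators $T_n$, some $P_0\in\mathcal M$ satisfies*

$$
\limsup_{n\in\mathcal N}\ P_0\big(|T_n-\psi_0|\ge\epsilon_n\Gamma_{n,N}\big)\ge\frac13 .
$$

**Side information:** *Both statements remain true if the estimator is told which learner has rate $r$, whichever one that is. In Setting 1 they also remain true if $W$ is known to be uniform.*

The learners in the proof are discrete super learners: they choose from a finite library by squared error on a validation sample.

The sum in $\Gamma_{n,N}$ has the following origin. A learner with rate $r$ can tolerate a confounder with coefficient $r_m$ that is hidden among $\exp(mr_m^2)$ candidates, because it finds that confounder once it has about $m$ observations. At sample size $n<m$ the confounder stays hidden, even if its coefficient in the other nuisance parameter is as large as $r_m\sqrt{m/n}$. It then causes a bias of order $r_m^2\sqrt{m/n}$. We place one such confounder at each of the scales $m=n,2n,4n,\ldots$. Their biases add up, while their total detectability stays small. At rate $m^{-1/4}$ every scale contributes the same bias, which produces the logarithm.

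### 2.1 Comparison with earlier lower bounds

Balakrishnan et al. (2023) and Jin and Syrgkanis (2024) show that the product rate $r_ns_n$ is optimal when the nuisance parameters are only known to lie near two given functions. A learner with a guarantee at all sample sizes is more informative than one fitted function, so their bounds do not apply to our models. Theorem 1 shows that the product rate nevertheless persists in Setting 2 with $N=n$.

Bonvini et al. (2024) prove a lower bound of order $\min(r_n,s_n)^2$ in a model with additional smoothness of the reduced regressions, and attain it under further conditions. Bradic et al. (2019) identify the exponent $1/4$ as the boundary for root-$n$ estimation in approximately sparse linear models. Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) obtain sharp rates for the partial linear model in terms of the approximation errors and critical Rademacher radii of hypothesis classes. Their remainders contain a squared critical radius. We assume only a bound on the error of a learner, and we find that its square is not in general attainable.

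Our proof uses mixtures of aligned perturbations of the two nuisance parameters, as in Robins et al. (2009) and the papers above. Failure at a fixed distribution is in the spirit of Ritov and Bickel (1990). The additional step is to superpose perturbations at many scales while respecting the rates of both learners at every sample size.

## 3 Double robust inference when the nuisance parameters are targeted at all scales

The lower bound suggests targeting every correction that a learner would make if it had more data. We obtain candidate corrections by running the learner on simulated labels. We then process the observations one at a time, choosing nuisance values that balance all candidates.

The updating rule is a form of defensive forecasting (Vovk et al., 2005), and the final average is an online one-step estimator (van der Laan and Lendle, 2014). The analysis combines chaining with a change of measure, as in Audibert and Bousquet (2007). It also uses the relation between cumulative prediction risk and description length (see Yang and Barron, 1999). Balancing a whole class of directions is familiar from Hirshberg and Wager (2021).

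**Auxiliary covariates:** In Setting 1, draw $N_*=2^n$ covariates with replacement from $W_1,\ldots,W_n$. In Setting 2, use the $N_*=N$ additional covariates. Put

$$
J=\lfloor\log_2(N_*+1)\rfloor-1,\qquad j_0=\lfloor\log_2(n+1)\rfloor-1,\qquad\lambda_j=2^{(j-j_0)/2},
$$

so that $n/4<2^{j_0}\le n$. Form disjoint blocks $0,\ldots,J$ of auxiliary covariates, where block $j$ has size $2^j$.

**Simulated fits:** Given labels for the blocks, let $F_j$ be the fit of a learner $L$ on block $j$, and let $F_{-1}=1/2$. Let $\Pi_L$ be the law under which the labels of block $j$ are independent with conditional mean $F_{j-1}$, given the earlier blocks. Write $F_j^g$ and $F_j^Q$ for the fits of the two learners.

**Directions:** A direction is an $\mathbb R^2$-valued function $h(w,z)$ of a covariate $w$ and a pair $z=(x,y)\in\mathcal I^2$. Let $c_0=\delta/24$, and let $f_1,f_2,\ldots$ be the polynomials with rational coefficients, truncated to $\mathcal I$. We use the following entries, with all functions evaluated at $w$.

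| | Entry for $g_0$ | Entry for $\bar Q_0$ | Weight $\omega$ |
|---|---|---|---|
| (a) | $c_0(F^g_{j_0}-x,\,0)$ | $c_0(0,\,F^Q_{j_0}-y)$ | $1/8$ |
| (b) | $(0,\,1/F^g_{j_0}-1/x)$ | $((F^Q_{j_0}-y)/x,\,0)$ | $1/8$ |
| (c), $j_0<j\le J$ | $\lambda_j(0,\,1/F^g_j-1/F^g_{j-1})$ | $\lambda_j((F^Q_j-F^Q_{j-1})/x,\,0)$ | $2^{j_0-j}/8$ |
| (d), $k\ge1$ | $c_0(f_k-x,\,0)$ | $c_0(0,\,f_k-y)$ | $2^{-k}/8$ |

Define a measure $\mu$ on directions as follows. Give each entry mass $\omega$, distribute that mass over the labels according to the corresponding $\Pi_L$, and divide it equally between $h$ and $-h$. The total mass is at most one.

**Updating step:** Let $[h]$ be $h$ with both coordinates truncated to $[-1/4,1/4]$. Once $z_i=(x_i,y_i)$ has been chosen for $i\le t$, put

$$
D_t(h)=h_1(W_t,z_t)(A_t-x_t)+h_2(W_t,z_t)A_t(Y_t-y_t),\qquad
\mathcal E_t(h)=\prod_{i\le t}\{1+D_i([h])\}.
$$

Starting from $\mathcal E_0=1$, define at step $t$ the clever covariate

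$$
H_t(z)=\int\mathcal E_{t-1}(h)\,[h](W_t,z)\,d\mu(h).
$$

Let $z_t$ be the lexicographically smallest fixed point of the map that sends $z$ to the projection of $z+H_t(z)$ onto $\mathcal I^2$. This map is continuous, so its set of fixed points is compact and, by Brouwer's theorem, nonempty.

**Final estimator:** Let $\psi_n$ and $\Sigma_n$ be the empirical mean and variance of $\phi(O_t;x_t,y_t)$, $t=1,\ldots,n$.

**Theorem 2.** *Assume (1), and consider either setting and any pair of learners. For every $P_0\in\mathcal M$,*

$$
E_0\big|\psi_n-\psi_0-P_nD^*(P_0)\big|\le C\,\Gamma_{n,N}+C\,\frac{e_n(P_0)}{\sqrt n},
$$

*where $C$ depends only on $\gamma,\delta,r_1$, and $e_n(P_0)\in[0,2]$ tends to zero for each fixed $P_0$.*

**Statistical inference:** *If $\sqrt n\,\Gamma_{n,N}\to0$, then at every $P_0\in\mathcal M$ the estimator $\psi_n$ is asymptotically linear with influence curve $D^*(P_0)$, and $\sqrt n(\psi_n-\psi_0)/\Sigma_n^{1/2}$ converges in law to $N(0,1)$.*

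The estimator uses neither $r$ nor $s$, and it is not told which learner is the accurate one.

## 4 The rates that permit root-$n$ inference

**Theorem 3.** *Assume (1), and consider either setting.*

**Minimax rate:** *As $n\to\infty$,*

$$
\sup_{L^g,L^Q}\ \inf_{T_n}\ \sup_{P_0\in\mathcal M}E_0|T_n-\psi_0|\ \asymp\ n^{-1/2}+\Gamma_{n,N}\ \asymp\ n^{-1/2}+\Gamma_{n,\infty}+s_nr_N,
$$

*where $r_\infty=0$.*

**Root-$n$ estimation:** *Every pair of learners admits an estimator that is root-$n$ consistent at all $P_0\in\mathcal M$ if and only if $\sqrt n\,\Gamma_{n,N}$ is bounded. If it is unbounded, then for some pair no confidence interval has both length $O_P(n^{-1/2})$ and asymptotic coverage at least $0.95$ at all $P_0\in\mathcal M$.*

**Rates near $n^{-1/4}$:** *If $r_m=m^{-1/4}(8+\log m)^{-\xi}$ with $0\le\xi\le1$, and $s_m=m^{-\beta}$ with $0\le\beta<1/4$, then*

$$
\Gamma_{n,\infty}\asymp n^{-1/2}(\log n)^{1-2\xi}.
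$$

**Other polynomial rates:** *Let $r_m=m^{-\alpha}$ and $s_m=m^{-\beta}$, with $0<\alpha<1/2$ and $0\le\beta\le\alpha$. Then*

$$
\Gamma_{n,\infty}\asymp
\begin{cases}
n^{-2\alpha},&\alpha>1/4,\\
n^{-(\alpha+\beta-4\alpha\beta)/(1-2\alpha)},&\alpha<1/4.
\end{cases}
$$

In Setting 1, the rates near $n^{-1/4}$ fall into three cases. For $0<\xi<1/2$ the accurate learner has error $o(n^{-1/4})$, and yet root-$n$ estimation can be impossible. This is so even if the other learner has error $n^{-0.249}$. For $\xi=1/2$ root-$n$ estimation is always possible. For $\xi>1/2$ it is possible with influence curve $D^*(P_0)$.

In Setting 2, take $s\equiv1$ and $1/4<\alpha<1/2$. Root-$n$ estimation is then guaranteed exactly when the number of additional covariates is at least of order $n^{1/(2\alpha)}$.

## 5 Discussion

Our results do not contradict the theorems of van der Laan (2012) or their successors, which assume more than a rate. They show that the further assumptions cannot all be removed, whichever estimator is used. To replace them by a rate for one learner, that rate must improve on $n^{-1/4}$ by a factor $\sqrt{\log n}$. It also matters under which covariate distributions the rate is known to hold.

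The lower bounds concern the least favorable learners. A learner whose guarantee reflects additional structure, such as Hölder smoothness, can permit better estimation. The estimator of Section 3 averages over all labelings of the auxiliary sample, and its purpose is to show that the lower bound is sharp. We do not know whether the same rates can be attained with polynomially many calls to the learners.

## Appendix

### Proof of Theorem 1

In this proof $C$ denotes constants that depend only on $\gamma$. We will choose a small $c>0$ and a large $\tau_0\ge1$, also depending only on $\gamma$. The constants $C$ do not depend on these choices.

**Construction on one stratum.** A stratum is an interval of length $p$, together with a sample size $n$ (and its $N$) such that

$$
\tau=pc^2nr_n^2\ge\tau_0 .
$$

For fixed $p$ this holds for all large $n$, by (1).

Put $m_j=2^jn$ and $a_j=r_{m_j}$. At each step $a_j$ decreases, and $2^{j/2}a_j$ increases, by a factor of at least $2^\gamma$. Let $l$ be the largest $j\ge0$ with $2^{j/2}a_j\le s_n$ and $m_j\le N$. Put $b_j=2^{j/2}a_j$ for $j<l$, and $b_l=s_n$. With sums over the levels $j=0,\ldots,l$, we have

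$$
a_j\le b_j,\qquad \sum_j b_j\le Cs_n,\qquad \Gamma_{n,N}\le2\sum_ja_jb_j. \tag{2}
$$

For the last inequality take $M=m_l$. The terms with $m_j\le m<m_{j+1}$ sum to at most $a_jb_j$. The term with $m=m_l$ and the term $s_nr_M$ are each at most $a_lb_l$. We take $c$ small enough that $c\sum_jb_j\le1/8$.

Call level $l$ *marked* if $2^{(l+1)/2}a_{l+1}\le s_n$. In that case $N<2m_l$, and we put $\eta=2^{-l/2}s_n$. Otherwise put $\eta=0$. All other levels are unmarked, and no level is marked in Setting 1. Define

$$
t_j=pc^2nb_j^2,\qquad K_j=\lceil e^{17t_j}\rceil .
$$

Then $t_j\ge4^{\gamma j}\tau$ and $\log K_j\le18t_j$. Moreover,

$$
t_j\le2pc^2m_ja_j^2\ \text{ if level } j\text{ is unmarked},\qquad t_l=pc^2m_l\eta^2\ \text{ if level } l\text{ is marked}. \tag{3}
$$

Use distinct binary digits of the relative position of $W$ in the stratum to define signs $X_{j,i}$ for $j\le l$, $i\le K_j$, and signs $Z_i$ for $i\le K_l$. The unknown parameters are a sign $\sigma$ and indices $\theta_j\in\{1,\ldots,K_j\}$. On the stratum, let $W$ have density $1+c\eta Z_{\theta_l}$. The stratum then has probability $p$, and within it the $X_{j,i}$ are independent fair signs, independent of the $Z_i$.

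If the propensity score is to have rate $r$, put

$$
u=c\sum_ja_jX_{j,\theta_j},\qquad v=c\sum_jb_jX_{j,\theta_j}.
$$

If the outcome regression is to have rate $r$, exchange $u$ and $v$. In both cases let $\kappa=c^2\sum_ja_jb_j$, let $Y=0$ when $A=0$, and set

$$
g_0=\tfrac12+u,\qquad \bar Q_0=\tfrac12+\sigma(v-2\kappa). \tag{4}
$$

We have $|u|,|v|\le1/8$ and $2\kappa\le\frac14c\sum_ja_j\le1/32$, so both functions take values in $[1/4,3/4]$. The stratum contributes $p(1/2-2\sigma\kappa)$ to $\psi_0$.

Now partition $[0,1)$ into finitely or countably many strata, with lengths $p_k$, increasing sample sizes $n_k$ and separate parameters. Set both functions equal to $1/2$ at $W=1$. Let the prior make all parameters independent and uniform.

**Lemma 1.** *If $\tau_0$ is large enough, then for each stratum $(p,n)$ and each estimator $T_n$, the prior mean of $P_0(|T_n-\psi_0|\ge pc^2\Gamma_{n,N})$ is at least $1/3$.*

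**Proof.** Fix the parameters of all other strata, and fix $\sigma$. Let $P^\circ$ agree with $P_0$ outside the stratum, and have covariate density one and $g=\bar Q=1/2$ inside it. We bound the $\chi^2$ divergence between the law of the data, mixed over $\theta$, and the law of the data under $P^\circ$.

For two index vectors $\theta,\theta'$, let $S=\{j:\theta_j=\theta_j'\}$ and $d_S=c^2\sum_{j\in S}b_j^2\le1/64$. Let $u_S,v_S,\kappa_S$ be the parts of $u,v,\kappa$ with $j\in S$. Expectations in the next two displays are over fair signs.

Given $W$, the three possible values of $(A,Y)$ have probabilities

$$
\tfrac12-u,\qquad \tfrac14+\tfrac u2+\sigma q,\qquad \tfrac14+\tfrac u2-\sigma q,\qquad\text{where } q=(\tfrac12+u)(v-2\kappa).
$$

Under $P^\circ$ these probabilities are $1/2,1/4,1/4$. Given the shared signs $(X_{j,\theta_j}:j\in S)$, the probability vectors for $\theta$ and $\theta'$ are independent and have the same mean. This mean is obtained by replacing $u$ with $u_S$ and $q$ with

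$$
q_S=\tfrac12v_S+(u_Sv_S-\kappa_S)-2\kappa u_S .
$$

We have $Eu_S^2\le d_S$, $Ev_S^2\le d_S$, $|u_S|\le1/8$ and $Eu_Sv_S=\kappa_S$. The triangle inequality then gives $Eq_S^2\le d_S$. The mean product of the two conditional likelihood ratios of $(A,Y)$ is therefore

$$
E\Big\{2(\tfrac12-u_S)^2+4(\tfrac14+\tfrac{u_S}2+q_S)^2+4(\tfrac14+\tfrac{u_S}2-q_S)^2\Big\}=1+4Eu_S^2+8Eq_S^2\le1+12d_S .
$$

The covariate densities contribute the independent factor $1+c^2\eta^2I(l\in S)\le1+d_S$. For one complete observation, the mean product of likelihood ratios under $P^\circ$ is thus at most $1+14pd_S$.

For one additional covariate it is $1+pc^2\eta^2I(l\in S)$. If $\eta>0$, then $Npc^2\eta^2\le2t_l$ by (3). Averaging over independent uniform $\theta,\theta'$ gives

$$
1+\chi^2\le E\exp\Big(16\sum_{j\in S}t_j\Big)\le\prod_j\Big(1+\frac{e^{16t_j}}{K_j}\Big)\le\exp\Big(\sum_{j\ge0}e^{-4^{\gamma j}\tau_0}\Big).
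$$

Choose $\tau_0$ so that $\chi^2\le1/9$. Each of the mixtures for $\sigma=\pm1$ is then within total variation distance $1/6$ of the law under $P^\circ$. They are therefore within $1/3$ of each other.

Their values of $\psi_0$ differ by $4p\kappa$, so $T_n$ cannot be at distance less than $2p\kappa$ from both. Its error is thus at least $2p\kappa$ with average probability at least $1/3$. Finally, $2p\kappa\ge pc^2\Gamma_{n,N}$ by (2). $\square$

**Lemma 2.** *If $c$ is small enough, there is one pair of learners for which all the distributions just constructed belong to $\mathcal M$.*

**Proof.** We use the oracle inequality for selection on a validation sample (Györfi et al., 2002, Theorem 7.1). Suppose a library $\mathcal F$ of $[0,1]$-valued functions, of fixed finite size, is built from the first $\lceil m/2\rceil$ observations. Let $\hat f$ minimize the squared error on the remaining ones. Then, under any $\nu$,

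$$
E\|\hat f-f\|_{L^2(\nu)}^2\le C\Big\{E\min_{f'\in\mathcal F}\|f'-f\|_{L^2(\nu)}^2+\frac{\log|\mathcal F|}{m}\Big\}. \tag{5}
$$

The usual statement has $1+\log|\mathcal F|$. This gives (5) when $|\mathcal F|\ge2$, and (5) is trivial when $|\mathcal F|=1$.

In both libraries below, every function equals $1/2$ on the strata with $n_k>m$.

*The learner with rate $s$.* On each stratum with $n_k\le m$, allow the relevant formula in (4) with arbitrary parameters. By (2), the approximation error in supremum norm is at most $Ccs_m$. Also,

$$
\log|\mathcal F|\le C\sum_{k:n_k\le m}p_kc^2n_ks_{n_k}^2\le Cc^2ms_m^2 .
$$

So (5) is at most $Cc^2s_m^2$, under every $\nu$.

*The learner with rate $r$.* On each stratum with $n_k\le m$, use the relevant formula in (4), but retain the term in $X_{j,\theta_j}$ only if $m_j\le m$. The known constant $\kappa$ is unchanged. Allow an arbitrary sign and arbitrary indices at unmarked levels. At a retained marked level, fix the index at the value $\hat\theta_l$ that maximizes the average of $Z_iI(W\in\text{stratum})$ over the first half of the sample.

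By (1), the omitted terms total at most $Ccr_m$ in supremum norm. On a stratum with $n_k\le m$, (1) also gives

$$
\sum_{j:m_j\le m}m_ja_j^2\le Cmr_m^2,\qquad \log2\le\tau\le p_kc^2mr_m^2 .
$$

Hence (3) yields $\log|\mathcal F|\le Cc^2mr_m^2$. If no level is marked, as in Setting 1, then (5) is at most $Cc^2r_m^2$ under every $\nu$.

It remains to treat marked levels under $\nu=P_{W,0}$. The variable $Z_iI(W\in\text{stratum})$ is bounded by one, has variance at most $p$, and has mean $pc\eta I(i=\theta_l)$. Bernstein's inequality at deviation $pc\eta/2$, a union bound and (3) give

$$
P(\hat\theta_l\ne\theta_l)\le\min\big\{1,\ K_le^{-mpc^2\eta^2/24}\big\}\le\min\big\{1,\ e^{t_l(18-m/(24m_l))}\big\}\le\frac{Cm_l}{m},
$$

where we used $t_l\ge1$. A wrong index changes the function on the stratum by at most $2ca_l$. Since $m_l\le m$, this adds at most $Cpc^2a_l^2m_l/m\le Cpc^2r_m^2$ to the expected squared approximation error. Summing over strata, (5) is again at most $Cc^2r_m^2$.

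Taking $Cc^2\le1$ proves the lemma. $\square$

**Worst case error.** Use one stratum with $p=1$. Lemmas 1 and 2 give the lower bound $c^2\Gamma_{n,N}/3$.

For the term $n^{-1/2}$, take $W$ uniform, $g_0=1/2$ and $\bar Q_0=1/2\pm1/(4\sqrt n)$. Let $L^g$ return $1/2$, and let $L^Q$ return whichever of the two values is closer to the mean label. By Hoeffding's inequality its mean squared error is at most

$$
(4n)^{-1}e^{-m/(8n)}\le1/\max(m,n).
$$

This is at most $r_m^2$ for all $m$ once $nr_n^2\ge1$. The two laws of the data have Kullback–Leibler divergence bounded by an absolute constant, so Le Cam's two point bound gives an error of order $n^{-1/2}$. Use whichever of the two pairs of learners gives the larger bound.

**Error at a fixed distribution.** Take $p_k=2^{-k}$. Choose increasing $n_k\in\mathcal N$ with $p_kc^2n_kr_{n_k}^2\ge\tau_0$ and $\epsilon_{n_k}\le p_kc^2$. Lemma 2 supplies the learners. By Lemma 1 and the reverse Fatou lemma, the prior mean of

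$$
\limsup_k P_0\big(|T_{n_k}-\psi_0|\ge\epsilon_{n_k}\Gamma_{n_k,N_{n_k}}\big)
$$

is at least $1/3$. Hence this quantity is at least $1/3$ for some parameter value.

In each construction the learner with rate $r$ is fixed in advance, and in Setting 1 the covariate is uniform. This proves the statement on side information. $\square$

### Proof of Theorem 2

Now $C$ may depend on $\gamma,\delta,r_1$. We first note that

$$
r_n^2\le C\,\Gamma_{n,N},\qquad \Gamma_{n,\infty}\vee s_nr_N\le\Gamma_{n,N}\le\Gamma_{n,\infty}+s_nr_N . \tag{6}
$$

For the first inequality, use the term $s_nr_M$ if $M\le2n$, and the terms with $n\le m\le2n$ otherwise. The second follows from monotonicity of $r$, and the third by replacing $M$ with $\min(M,N)$. Since $r_{2^n}\le2^{-\gamma n}\le Cr_n^2$, we have $\Gamma_{n,N_*}\le C\Gamma_{n,N}$ in both settings.

**A supermartingale.** Condition on all covariates, including the auxiliary ones. Then $z_t$ is a function of the pairs $(A_i,Y_i)$ with $i<t$. The fixed point property means that

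$$
H_{t,1}(z_t)(x-x_t)\le0,\qquad H_{t,2}(z_t)(y-y_t)\le0\qquad\text{for all }x,y\in\mathcal I .
$$

Let $V_t=\int\mathcal E_t(h)\,d\mu(h)>0$. Given the past, the mean of $V_t-V_{t-1}$ is

$$
H_{t,1}(z_t)\{g_0(W_t)-x_t\}+H_{t,2}(z_t)\,g_0(W_t)\{\bar Q_0(W_t)-y_t\}\le0 .
$$

Hence $EV_n\le1$, and so $E\log V_n\le0$.

**Labels from the true regression.** For the analysis only, label the blocks using the true function $f$, where $f=g_0$ for $L^g$ and $f=\bar Q_0$ for $L^Q$. Given the covariates, these labels are independent of one another and of the observed $(A_t,Y_t)$. Call their conditional law $\Pi_f$. From here on, the $F_j$ are fitted to these labels and $E$ also averages over them.

Let $\rho\in\{r,s\}$ be the rate of the learner in question. Then

$$
E\,P_n(F_j-f)^2\le\rho_{2^j}^2 . \tag{7}
$$

In Setting 2 this is the assumed rate. In Setting 1 it is the assumed rate under the empirical distribution of $W_1,\ldots,W_n$. The same bound holds for the mean squared error of $F_j$ at a covariate of block $j+1$.

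Let $\mathrm{KL}_j$ be the expected Kullback–Leibler divergence of $\Pi_f$ from $\Pi_L$ on blocks $0,\ldots,j$. The divergence between Bernoulli laws with means in $\mathcal I$ is at most $C$ times the squared difference of the means. The chain rule and (1) therefore give

$$
\mathrm{KL}_j\le C\Big(1+\sum_{i<j}2^i\rho_{2^i}^2\Big)\le C\,2^j\rho_{2^j}^2 . \tag{8}
$$

**Lemma 3.** *Let $h$ be an entry of the table with weight $\omega$ that depends only on blocks $0,\ldots,j$. Then*

$$
E\Big|\sum_{t=1}^nD_t(h)\Big|\le3\sum_{t=1}^nE|h(W_t,z_t)|^2+\mathrm{KL}_j+\log(2/\omega).
$$

*For the entries (d), the term $\mathrm{KL}_j$ may be omitted.*

**Proof.** We have $|D_t([h])|\le1/2$, and $d\le\log(1+d)+d^2$ for $|d|\le1/2$. Also $D_t([h])^2\le2|h|^2$. Since $(|d|-1/4)_+\le d^2$ for all real $d$, we have $|D_t(h)-D_t([h])|\le|h|^2$. Applying these facts to $h$ and to $-h$ gives

$$
\Big|\sum_tD_t(h)\Big|\le\log\{\mathcal E_n(h)+\mathcal E_n(-h)\}+3\sum_t|h(W_t,z_t)|^2 .
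$$

Condition on the data and the auxiliary covariates. For any positive function $U$ of the labels in blocks $0,\ldots,j$, Jensen's inequality gives

$$
\int\log U\,d\Pi_f\le \mathrm{KL}(\Pi_f\,\|\,\Pi_L)+\log\int U\,d\Pi_L ,
$$

where the divergence is taken on those blocks. For $U=\mathcal E_n(h)+\mathcal E_n(-h)$, the definition of $\mu$ gives $\int U\,d\Pi_L\le2V_n/\omega$. Take expectations and use $E\log V_n\le0$. $\square$

**Accuracy of the nuisance values.** In sums over $t$, all functions are evaluated at $W_t$. Define

$$
e_g^2=\frac1n\sum_tE(x_t-g_0)^2,\qquad e_Q^2=\frac1n\sum_tE(y_t-\bar Q_0)^2,\qquad e_n(P_0)=e_g+e_Q .
$$

Consider an entry $h=c_0(0,F-y)$ of type (a) or (d). Put $e=\bar Q_0-y_t$ and $d=F-\bar Q_0$. Given the covariates, the block labels and the past, $D_t(h)$ has mean

$$
c_0g_0\,e(e+d)\ge c_0(\delta e^2-d^2)/2 .
$$

By the choice of $c_0$, we also have $3|h|^2\le c_0\delta(e^2+d^2)/4$. The term in $e^2$ on the right of Lemma 3 can therefore be absorbed on the left.

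For entry (a), (7) and (8) now give $e_Q\le C\rho_n$, where $\rho$ is the rate of $L^Q$. For entries (d) we obtain

$$
e_Q^2\le C\inf_k\{P_0(f_k-\bar Q_0)^2+k/n\}\to0,
$$

because the $f_k$ are dense among the $\mathcal I$-valued functions in $L^2(P_{W,0})$. The same argument, without the factor $g_0$, shows that $e_g\to0$ and that $e_g$ is at most $C$ times the rate of $L^g$ at $n$.

**Analysis when $L^g$ has rate $r$.** Here $e_g\le Cr_n$ and $e_Q\le Cs_n$. We have the identity

$$
\psi_n-\psi_0-P_nD^*(P_0)=\frac1n\sum_t(y_t-\bar Q_0)\Big(1-\frac{A_t}{g_0}\Big)-\frac1n\sum_t\Big(\frac1{g_0}-\frac1{x_t}\Big)A_t(Y_t-y_t).
$$

The first average consists of martingale differences, so its mean absolute value is at most $Ce_Q/\sqrt n$.

For the second, fix $M$ with $n\le M\le N_*$, and let $l=\lfloor\log_2(M+1)\rfloor-1$. Then $j_0\le l\le J$ and $M/4<2^l\le M$. Write

$$
\frac1{g_0}-\frac1{x_t}=\Big(\frac1{F^g_{j_0}}-\frac1{x_t}\Big)+\sum_{j=j_0+1}^{l}\Big(\frac1{F^g_j}-\frac1{F^g_{j-1}}\Big)+\Big(\frac1{g_0}-\frac1{F^g_l}\Big).
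$$

We bound the mean absolute contribution of each part.

- By Lemma 3 for entry (b), the first part contributes at most $C(r_n^2+e_g^2)\le Cr_n^2$.

- For the $j$th summand, apply Lemma 3 to entry (c) and divide by $n\lambda_j$. By (1), $\log(2/\omega)\le C(j+1)\le C2^jr_{2^j}^2$. Using (7), (8) and $2^j/n\le\lambda_j^2$, the contribution is at most
$$
C\lambda_jr_{2^j}^2+C\,\frac{2^jr_{2^j}^2}{n\lambda_j}\le C\lambda_jr_{2^j}^2\le C\sum_{2^{j-1}<m\le2^j}\frac{r_m^2}{\sqrt{mn}} .
$$

- In the last part write $Y_t-y_t=(Y_t-\bar Q_0)+(\bar Q_0-y_t)$. The first term gives martingale differences, and the second is bounded by the Cauchy–Schwarz inequality. The contribution is at most $Cr_{2^l}(n^{-1/2}+e_Q)\le Cr_Ms_n$.

The terms with $n/4<m<n$ sum to at most $Cr_n^2$. The total is therefore at most

$$
C\Big\{r_n^2+s_nr_M+\sum_{m=n}^M\frac{r_m^2}{\sqrt{mn}}\Big\}.
$$

Minimizing over $M$ and using (6) gives $C\Gamma_{n,N}$.

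**Analysis when $L^Q$ has rate $r$.** Here $e_Q\le Cr_n$ and $e_g\le Cs_n$. We use instead

$$
\psi_n-\psi_0-P_nD^*(P_0)=\frac1n\sum_t\Big(\frac1{x_t}-\frac1{g_0}\Big)A_t(Y_t-\bar Q_0)+\frac1n\sum_t\frac{\bar Q_0-y_t}{x_t}(A_t-x_t).
$$

The first average has mean absolute value at most $Ce_g/\sqrt n$. In the second, write

$$
\bar Q_0-y_t=(F^Q_{j_0}-y_t)+\sum_{j=j_0+1}^l(F^Q_j-F^Q_{j-1})+(\bar Q_0-F^Q_l).
$$

The entries (b) and (c) for $\bar Q_0$ give the same bounds as before for the first two parts. For the last part, write $A_t-x_t=(A_t-g_0)+(g_0-x_t)$ to obtain $Cr_{2^l}(n^{-1/2}+e_g)\le Cr_Ms_n$. This proves the inequality of the theorem.

**Statistical inference.** If $\sqrt n\,\Gamma_{n,N}\to0$, that inequality gives asymptotic linearity. The function $\phi$ is bounded and Lipschitz in $(x,y)\in\mathcal I^2$, and $e_g+e_Q\to0$. Hence $\Sigma_n\to P_0D^*(P_0)^2$ in probability. This limit is positive because $\bar Q_0$ takes values in $\mathcal I$. The central limit theorem and Slutsky's lemma complete the proof. $\square$

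### Proof of Theorem 3

The minimax rate follows from Theorems 1 and 2 and from (6).

If $\sqrt n\,\Gamma_{n,N}$ is bounded, Theorem 2 gives root-$n$ consistency. Otherwise choose $\mathcal N$ along which it diverges, and apply Theorem 1 with $\epsilon_n=(\sqrt n\,\Gamma_{n,N})^{-1/2}$. Since $\sqrt n\,\epsilon_n\Gamma_{n,N}\to\infty$ along $\mathcal N$, no estimator is root-$n$ consistent at every $P_0\in\mathcal M$.

Suppose that, for the same learners, an interval had the stated length and coverage. Its midpoint $T_n$ would satisfy

$$
\limsup_{n\in\mathcal N}P_0\big(|T_n-\psi_0|\ge\epsilon_n\Gamma_{n,N}\big)\le0.05
$$

at every $P_0\in\mathcal M$, which contradicts Theorem 1.

For the rates near $n^{-1/4}$, we have for each fixed $\zeta>0$

$$
\sum_{n\le m\le n^{1+\zeta}}\frac{r_m^2}{\sqrt m}\asymp(\log n)^{1-2\xi}.
$$

Taking $M=n^3$ gives the upper bound. For the lower bound let $\zeta=(1-4\beta)/2$. If $M\ge n^{1+\zeta}$, use the last display. If $M<n^{1+\zeta}$, then $\sqrt n\,s_nr_M$ is at least a constant times $n^{\zeta/4}/\log n$, which is of larger order.

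For $\alpha>1/4$, letting $M\to\infty$ gives $\Gamma_{n,\infty}=O(n^{-2\alpha})$, and (6) gives the matching lower bound. For $\alpha<1/4$, summation and (6) give

$$
\Gamma_{n,\infty}\asymp\inf_{M\ge n}\big\{n^{-\beta}M^{-\alpha}+n^{-1/2}M^{1/2-2\alpha}\big\}.
$$

The first term decreases in $M$ and the second increases. They are equal at $M=n^{(1-2\beta)/(1-2\alpha)}\ge n$, which gives the stated exponent. $\square$
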